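\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{openproblem}{Open Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pool}{\mathrm{Pool}}
\newcommand{\dist}{\mathrm{dist}}

\title{Multiclass Sample Compression Is at Most\\ Nearly Logarithmic in the Number of Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample complexity of learning a multiclass hypothesis class is governed by its DS dimension, however many labels there are. The size of a sample compression scheme must also depend on the number of labels $c$. For classes of bounded dimension on arbitrary domains, the best known upper bound is about $\log^2 c$, obtained from the recent near-quadratic schemes for binary classes. We show that every class of bounded DS dimension has a scheme of size $(\log c)^{1+o(1)}$, independent of the domain and of the sample size. Up to the $o(1)$ term, this is the bound that a linear-size scheme for binary classes would suggest. For classes of Natarajan dimension one, we obtain size $(2+o(1))\log_2 c$.
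\end{abstract}

\section{Introduction}
\label{sec:intro}

A sample compression scheme keeps a few examples from a labeled dataset and recovers all the other labels from them. Littlestone and Warmuth \cite{LW86} proved that such a scheme yields a learning algorithm, and asked whether every learnable class has one. For binary classes of VC dimension $d$, Moran and Yehudayoff \cite{MY16} found a scheme of size $2^{O(d)}$. Cai et al.\ \cite{CGJ26} recently reduced this to $O(d^2\log^2 d)$, and later preprints, surveyed in \cite{ZRL26}, remove the logarithmic factors. The conjecture that $O(d)$ suffices \cite{FW95} is open.

With more than two labels, learnability is characterized by the DS dimension \cite{DS14,BCD22}, and it no longer implies compression. Pabbaraju \cite{Pab24} exhibited a class of DS dimension one, over infinitely many labels, that has no scheme of bounded size. He then asked how the optimal size grows with the number of labels $c$ when the dimension is held constant. (His question is phrased for the Natarajan dimension, which is at most the DS dimension.) At the time, the known bounds ranged from a constant to a polynomial in $c$.

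Both ends have since moved. Pabbaraju \cite{Pab26} proved a lower bound of $\Omega(\sqrt{\log c})$ at Natarajan dimension one. The upper bounds pass through the \emph{graph dimension} $d_G$, which is the VC dimension of an associated binary class. The scheme of \cite{CGJ26} has size $O(d_G^2\log^2 d_G)$, and $d_G=O(\log c)$ for classes of bounded Natarajan dimension \cite{BCHL95}. This gives size $\log^2 c$, up to factors of $\log\log c$. The graph dimension can be as large as $\log_2 c$ even at DS dimension one \cite{DSBS15}. So a bound near $\log c$ by this route would require a nearly linear scheme for all binary classes.

Our main result reaches that bound unconditionally.

\begin{theorem}[Bounded DS dimension]
\label{thm:main}
For every integer $d\ge1$ and every $\varepsilon>0$ there is a constant $C$ such that the following holds. Every class $\cH\subseteq\cY^\cX$ with $|\cY|=c\ge 2$ and DS dimension at most $d$ has a sample compression scheme of size at most
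\[
C\,(\log_2 c)^{1+\varepsilon}.
\]
\end{theorem}

The domain $\cX$ is arbitrary, and the bound holds for samples of every length. The reconstructor outputs a weighted majority vote of members of $\cH$. In the setting of the known lower bound, a separate short argument removes the $\varepsilon$.

\begin{theorem}[Natarajan dimension one]
\label{thm:one}
Let $t$ be the least positive integer with $2^t>t(c-1)$. Every class over $c\ge2$ labels with Natarajan dimension at most one has a sample compression scheme of size at most $2t=(2+o(1))\log_2 c$.
\end{theorem}

These results lower the exponent of $\log c$ from $2$ to $1$. They do not reach the exponent $1/2$ of the lower bound, and they do not settle the binary conjecture. We prove Theorem~\ref{thm:main} in Section~\ref{sec:main} and Theorem~\ref{thm:one} in Section~\ref{sec:one}, and discuss what remains open in Section~\ref{sec:discussion}.

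\section{Preliminaries and Background}
\label{sec:prelim}

Throughout, $\cH\subseteq\cY^\cX$ is a nonempty class of total concepts and $|\cY|=c$. We write $h|_B$ and $\cH|_B$ for restrictions to $B\subseteq\cX$, and call the members of $\cH|_B$ \emph{patterns} on $B$. Logarithms are to base $2$.

\subsection{DS Dimension and Natarajan Dimension}

\begin{definition}[DS dimension \cite{DS14}]
A finite set $B\subseteq\cX$ is DS-shattered if there is a nonempty $F\subseteq\cH|_B$ such that, for every $f\in F$ and $x\in B$, some member of $F$ differs from $f$ at $x$ and nowhere else. The DS dimension is the largest size of a DS-shattered set.
\end{definition}

\begin{definition}[Natarajan dimension \cite{Nat89}]
A finite set $B\subseteq\cX$ is N-shattered if $\cH|_B$ contains a product $\prod_{x\in B}Y_x$ of two-element sets. The Natarajan dimension is the largest size of an N-shattered set.
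\end{definition}

We use the DS dimension only through the next lemma. It follows from a spanning statement of the kind behind the multiclass Sauer lemma of Hanneke, Meng, Moran and Shaeiri \cite{HMMS26}; the binary case of that statement is in \cite{Smo97}. Appendix~\ref{app:keys} contains a proof.

\begin{lemma}[Patterns have short keys]
\label{lem:keys}
Suppose that $\cH$ has DS dimension at most $d$, and let $B\subseteq\cX$ be finite. One can assign to each $z\in\cH|_B$ a set $K(z)\subseteq B$ of size at most $d$ so that the pair $(K(z),z|_{K(z)})$ determines $z$. In particular, there are at most $(c|B|+1)^d$ patterns on $B$.
\end{lemma}

We call $K(z)$ the \emph{key} of $z$.

\subsection{Sample Compression Schemes}

A sample is a finite sequence of pairs $(x,y)\in\cX\times\cY$. It is realizable if some $h\in\cH$ satisfies $h(x)=y$ for all its pairs.

\begin{definition}[Sample compression \cite{LW86,Pab24}]
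A sample compression scheme of size $k$ for $\cH$ is a pair of maps $(\kappa,\rho)$ with the following property. For every realizable sample $S$, the message $\kappa(S)$ consists of a sequence of at most $k$ examples from $S$ and a string of at most $k$ bits, and the function $\rho(\kappa(S))\in\cY^\cX$ is correct on all of $S$.
\end{definition}

\subsection{The Scheme of Cai et al.}
\label{sec:pool}

We use the reconstruction method of \cite{CGJ26}. Fix a well-ordering of $\cH$. For finite $U\subseteq\cX$, let $\Pool(U)$ contain, for each pattern on $U$, the first concept that realizes it.

\begin{definition}[Sufficient set]
A set $U$ of points of a sample $S$ is \emph{sufficient} for $S$ if some distribution $q$ on $\Pool(U)$ satisfies $\Pr_{h\sim q}[h(x)\ne y]\le 1/4$ for every $(x,y)$ in $S$.
\end{definition}

\begin{lemma}[Sufficient sets give compression, after \cite{CGJ26}]
\label{lem:pool}
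Suppose that $\cH$ has DS dimension at most $d$ and that every realizable sample has a sufficient set of size at most $u$. Then $\cH$ has a sample compression scheme of size at most $u+7d\log(cu+1)$.
\end{lemma}

The proof is by multiplicative weights and is given in Appendix~\ref{app:pool}.

To find a sufficient set, \cite{CGJ26} maintain a set $U$ and a distribution on concepts with small error at every sample point. In each round they perturb the distribution and add a block of points to $U$, so that the entropy of the pattern on $U$ grows by a constant. With $c$ labels and bounded dimension, this entropy can reach about $\log c$. Each round may therefore add error only about $1/\log c$, and this calls for blocks of about $\log c$ points.

The bound $\log^2 c$ then arises twice. The process ends with a net at scale $1/\log c$ for a class of graph dimension $\log c$, and it keeps $\log c$ blocks of $\log c$ points each. We remove the net in Section~\ref{sec:split}, and show how to discard most of the blocks in Sections~\ref{sec:stages} and~\ref{sec:together}.

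\section{Upper Bound via Discarding Blocks}
\label{sec:main}

Fix a nonempty realizable sample $S$. Let $X$ be its set of points, let $\cF=\cH|_X$, and let $h^*\in\cF$ be its labeling. The class $\cF$ is finite. Throughout this section we assume, for a value $u$ chosen in Section~\ref{sec:stages}, that
\begin{equation}
\label{eq:assume}
\text{no set of at most $u$ points is sufficient for $S$,}
\end{equation}
and we derive a contradiction.

\subsection{Moves and Splits}

\begin{definition}[States and moves]
A \emph{state} is a pair $(U,\mu)$, where $U\subseteq X$ and $\mu$ is a distribution on $\cF$. Its \emph{error} is $\max_{x\in X}\Pr_{h\sim\mu}[h(x)\ne h^*(x)]$. A \emph{move} from $(U,\mu)$ is a randomized rule that turns $h\sim\mu$ into $h'\in\cF$ with $h'|_U=h|_U$. Its \emph{drift} is $\max_{x\in X}\Pr[h'(x)\ne h(x)]$.
\end{definition}

\begin{definition}[Splits]
A \emph{split} with \emph{block} $B\subseteq X$ and \emph{gain} $g>0$ is a move such that
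\[
\Pr\big[h'|_B=y\mid h\big]\le 2^{-g}
\qquad\text{for all $h$ in the support of $\mu$ and all } y\ne h|_B .
\]
The split \emph{succeeds} if $h'|_B\ne h|_B$. To \emph{apply} it is to replace $U$ by $U\cup B$ and $\mu$ by the law of $h'$.
\end{definition}

A successful split thus writes $g$ new bits into the labels of its block. A move increases the error by at most its drift, and the drift of a composition of moves is at most the sum of their drifts.

\subsection{Every State of Small Error Has a Split}
\label{sec:split}

We first find a set $T$ whose labels can often be changed while those of any other small set are held fixed. The choice of $T$ borrows an idea from voting theory: a few samples from a maximal lottery \cite{Fis84} form a committee that no alternative beats by much (see \cite{JMW20}). Maximal lotteries also appear in \cite{CGJ26}, there over concepts. Here the concepts are the voters, and the candidates are sets of points.

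\begin{lemma}[Neighbors]
\label{lem:neighbors}
Let $t\ge10$ be an integer, and let $(U,\mu)$ be a state of error at most $1/100$ with $|U|+18t\le u$. There is a set $T\subseteq X$ of size at most $18t$ with the following property. For every $Q\subseteq X$ with $|Q|\le t$, with probability at least $1/5$ over $h\sim\mu$, some $h'\in\cF$ satisfies
\begin{equation}
\label{eq:neighbor}
h'|_{U\cup Q}=h|_{U\cup Q}\qquad\text{and}\qquad h'|_T\ne h|_T .
\end{equation}
\end{lemma}

\begin{proof}
For $W\subseteq X$, let $V_h(W)$ be the set of members of $\cF$ that agree with $h$ on $U\cup W$. Write $W\succ_h W'$ if $|V_h(W)|<|V_h(W')|$. Call the subsets of $X$ of size at most $2t$ \emph{candidates}.

The zero-sum game on candidates with payoff $\Pr_h[W\succ_h W']-\Pr_h[W'\succ_h W]$ is antisymmetric, so its value is zero. Hence there is a distribution $\sigma$ on candidates such that
\[
\Pr_{h\sim\mu,\,W'\sim\sigma}[W\succ_h W']\le 1/2\qquad\text{for every candidate }W .
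\]
Let $T$ be the union of nine independent samples from $\sigma$. If a tenth sample $W'$ satisfies $W'\succ_h T$, then it strictly beats each of the other nine. By symmetry this has probability at most $1/10$. We may therefore fix $T$ with $\Pr_{h,W'}[W'\succ_h T]\le1/10$. If $W\succ_h T$, then $W\succ_h W'$ or $W'\succ_h T$. Thus
\begin{equation}
\label{eq:committee}
\Pr_h[W\succ_h T]\le 6/10\qquad\text{for every candidate }W .
\end{equation}

By \eqref{eq:assume}, the set $U\cup T$ is not sufficient. By the minimax theorem, there is a distribution on $X$ under which every member of $\Pool(U\cup T)$ errs with probability more than $1/4$. Let $\hat h\in\cF$ be the restriction of the pool member that agrees with $h$ on $U\cup T$. Drawing ten points and averaging, we find a set $Z$ of size at most $10$ such that
\[
\Pr_h\big[\hat h|_Z\ne h^*|_Z\big]\ge 1-(3/4)^{10}\ge 9/10 .
\]
Also $\Pr_h[h|_Z\ne h^*|_Z]\le 1/10$. So $\hat h|_Z\ne h|_Z$ with probability at least $8/10$.

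Given $Q$, the set $W=Q\cup Z$ is a candidate. By \eqref{eq:committee}, with probability at least $1/5$ we have both $\hat h\in V_h(T)\setminus V_h(W)$ and $|V_h(W)|\ge|V_h(T)|$. In that case $V_h(W)\setminus V_h(T)$ is nonempty, and its members satisfy \eqref{eq:neighbor}.
\end{proof}

Moving to a neighbor may cause a large drift. We show next that an unavoidable large drift comes with a proportionally large gain, on a block that is no larger. The last step of the proof is the double-sample argument of \cite{VC71}.

\begin{lemma}[Basic split]
\label{lem:basic}
Under the hypotheses of Lemma~\ref{lem:neighbors}, put $a_0=20\lceil\log t\rceil$. The state has a split with a block of size at most $18t$, some gain $g\ge1$, success probability at least $1/a_0$, and drift at most $a_0g/t$.
\end{lemma}

\begin{proof}
Take $T$ from Lemma~\ref{lem:neighbors}, and call $h'$ a \emph{$Q$-neighbor} of $h$ if \eqref{eq:neighbor} holds. Let $J=\lceil\log t\rceil$, let $s=\lfloor t/J\rfloor\ge t/(2J)$, and let $p_i=(1+i/J)/10$ for $0\le i\le J$.

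An \emph{$(i,Q)$-move} is a move in which $h'$ is either $h$ or a $Q$-neighbor of $h$, the latter with overall probability at least $p_i$. For $|Q|\le t$, these moves form a nonempty polytope, since $p_i\le1/5$. Let $\delta_i(Q)$ be their least drift, and let
\[
\delta_i=\max_{|Q|\le is}\delta_i(Q).
\]
Then $\delta_0\le\delta_1\le\dots\le\delta_J\le1$.

Suppose first that $\delta_0\le8/s$. Perform an optimal $(0,\emptyset)$-move with probability $1/2$, and otherwise do nothing. This is a split with block $T$, gain $1$, success probability at least $1/20$, and drift at most $4/s\le a_0/t$.

Now suppose that $\delta_0>8/s$. Since $2^J\delta_0>1$, there is an $i<J$ with $\delta_{i+1}\le2\delta_i$. Put $\delta=\delta_i>8/s$, and fix $Q$ with $|Q|\le is$ and $\delta_i(Q)=\delta$. For a distribution $P$ on $X$, write $\dist_P(h,h')=\Pr_{x\sim P}[h(x)\ne h'(x)]$. By the minimax theorem, we can choose $P$ so that every $(i,Q)$-move has $\E\,\dist_P(h,h')\ge\delta$.

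Let $N$ be the set of $h$ that have a $Q$-neighbor at distance less than $\delta$. Then $\mu(N)<p_i$. Otherwise, moving each member of $N$ to such a neighbor and fixing all other concepts would contradict the choice of $P$.

For every tuple $\mathbf{x}=(x_1,\dots,x_s)\in X^s$, fix an $(i+1,Q\cup\{x_1,\dots,x_s\})$-move $M_{\mathbf{x}}$ of drift at most $2\delta$. Under $M_{\mathbf{x}}$, with probability at least $p_{i+1}-p_i=1/(10J)$, we have $h\notin N$ and $h'$ is a $Q$-neighbor of $h$. On this event $\dist_P(h,h')\ge\delta$.

Draw $s$ pairs of points independently from $P$. Select one point of each pair by a fair coin, and perform $M_{\mathbf{x}}$ for the tuple $\mathbf{x}$ of selected points. Put $g=\delta s/2>4$. Let $G$ be the event that $h'$ differs from $h$ at the unselected point of at least $g$ pairs. The unselected points are independent samples from $P$, and are independent of $(h,h')$. If $\dist_P(h,h')\ge\delta$, the number of such pairs is binomial with mean at least $\delta s>8$. By Chebyshev's inequality, it is then at least $g$ with probability at least $1/2$. So we can fix the pairs in such a way that $\Pr[G]\ge1/(20J)$, where the coins remain random.

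Let $B$ consist of the points of these pairs, and reset $h'$ to $h$ when $G$ fails. The resulting move has drift at most $2\delta=4g/s\le a_0g/t$, because each individual $M_{\mathbf{x}}$ does. It changes the labels on $B$ with probability $\Pr[G]\ge1/a_0$. Finally, fix $h$ and a possible outcome $y\ne h|_B$. This outcome differs from $h$ in at least $g$ pairs. Labels of selected points never change, so $y$ determines the coin of each of those pairs. Hence it has conditional probability at most $2^{-g}$.
\end{proof}

\subsection{Runs and Stages}
\label{sec:stages}

We would like to combine many basic splits into a split with large gain and a small block. Lemma~\ref{lem:keys} suggests that most blocks are redundant. However, different patterns may have their keys in different blocks, so it does not let us discard any particular block.

We get around this by building $d+1$ groups of blocks, each with a much smaller size budget than the one before. Every key can do without one of the groups. The information in that group must then have passed into the later, smaller groups, which can take its place.

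\paragraph{Parameters.}
Fix an integer $R\ge2$, and let $n$ be an integer with $n^{R-1}\ge\log c$. Put
\[
t=n^{R+1},\qquad b_j=18t\,n^{2j}\quad(0\le j\le d+1),\qquad u=b_{d+1},\qquad D=R+d+1 .
\]
Order the pairs $(\ell,j)$ with $0\le\ell\le R$ and $0\le j\le d$ lexicographically. Let $a_{0,0}=20\lceil\log t\rceil$, and let each later $a_{\ell,j}$ be the $(2d+3)$-th power of its predecessor. The largest of these numbers is $A=a_{R,d}$. For fixed $d$ and $R$ it is polylogarithmic in $n$. So there is an $n_0=n_0(d,R)$ such that every $n\ge n_0$ satisfies
\begin{equation}
\label{eq:large}
n\ge 10d,\qquad a_{0,0}\ge5D,\qquad n\ge 500\,DA^2(2A)^{d+1},\qquad 2^{n/2}>A(u+1)^d .
\end{equation}
We assume that $n\ge n_0$.

\begin{definition}
An \emph{$(\ell,j)$-split} is a split with a block of size at most $b_j$, some gain $g\ge n^\ell$, success probability at least $1/a_{\ell,j}$, and drift at most $a_{\ell,j}\,g/t$.
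\end{definition}

\begin{claim}
\label{cl:start}
The initial state, with $U=\emptyset$ and $\mu$ concentrated on $h^*$, has no $(R,d)$-split.
\end{claim}

\begin{proof}
By Lemma~\ref{lem:keys}, a block of size at most $u$ has at most $c^d(u+1)^d\le 2^{n^R/2}(u+1)^d$ patterns. A split of gain at least $n^R$ therefore succeeds with probability at most $(u+1)^d2^{-n^R/2}<1/A$.
\end{proof}

The next criterion turns a composition of moves into a split. Note that the blocks used along the way need not be part of $B$.

\begin{claim}
\label{cl:criterion}
Let $\ell\ge1$, $g\ge n^\ell$ and $|B|\le b_j$. Suppose that a state has a move of drift at most $a_{\ell,j}\,g/t$, together with an event $G$ on the same probability space, such that
\[
\Pr[G]\ge 2/a_{\ell,j}\qquad\text{and}\qquad
\Pr\big[G\text{ and }h'|_B=y\mid h\big]\le2^{-g}\quad\text{for all }h,y .
\]
Then the state has an $(\ell,j)$-split.
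\end{claim}

\begin{proof}
Reset $h'$ to $h$ when $G$ fails. This does not increase the drift, and it gives a split of gain $g$. Its success probability is at least $\Pr[G]-2^{-g}\ge1/a_{\ell,j}$, since $2^{-g}\le2^{-n}\le1/A$.
\end{proof}

\paragraph{Runs.}
Let $\ell\ge1$, and put $a=a_{\ell-1,j}$. An \emph{$(\ell,j)$-run} starts at a state that has no $(\ell,j)$-split, and applies $(\ell-1,j)$-splits one after another. It is \emph{complete} as soon as their gains sum to at least $4an^\ell$. It is \emph{interrupted} if, before that, the current state has no $(\ell-1,j)$-split. In the next three claims, $a$ keeps this meaning.

\begin{claim}
\label{cl:run}
An $(\ell,j)$-run adds at most $5an\,b_j$ points, and its drifts sum to at most $5a^2n^\ell/t$.
\end{claim}

\begin{proof}
Suppose that some split in the run has gain $g\ge n^\ell$. Compose it with all the preceding splits of the run. Their gains sum to less than $4an^\ell$, so the composition has drift at most $a(4an^\ell+g)/t\le5a^2g/t$. Apply Claim~\ref{cl:criterion}, with $B$ the block of this last split and $G$ its success event. We obtain an $(\ell,j)$-split of the starting state, which is a contradiction.

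So every gain lies in $[n^{\ell-1},n^\ell)$, and the gains sum to at most $5an^\ell$. In particular there are at most $5an$ splits. Both bounds follow.
\end{proof}

A run with $r$ splits defines a Markov chain $h_0,h_1,\dots,h_r$, where $h_0$ is drawn from the starting state.

\begin{claim}
\label{cl:event}
Let $B$ be the union of the blocks of a complete $(\ell,j)$-run. There is an event $E$, determined by $h_0,\dots,h_r$, such that
\[
\Pr[E]\ge\frac1{2a}\qquad\text{and}\qquad
\Pr\big[E\text{ and }h_r|_B=z\mid h_0\big]\le2^{-2n^\ell}\quad\text{for all }h_0,z .
\]
\end{claim}

\begin{proof}
Let the $i$-th split have block $C_i$ and gain $g_i$. Put $\gamma_i=g_i$ if it succeeds, and $\gamma_i=0$ otherwise. Let $\Gamma=\sum_i\gamma_i$ and $\bar g=\sum_i g_i\ge4an^\ell$. Since $0\le\Gamma\le\bar g$ and $\E\,\Gamma\ge\bar g/a$, the event $E=\{\Gamma\ge\bar g/(2a)\}$ has probability at least $1/(2a)$. On $E$ we have $\Gamma\ge2n^\ell$.

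Fix $z$. Whether or not $z|_{C_i}$ equals $h_{i-1}|_{C_i}$, the definition of a split gives
\[
\E\Big[2^{\gamma_i}\,\one\big[h_i|_{C_i}=z|_{C_i}\big]\ \Big|\ h_0,\dots,h_{i-1}\Big]\le1 .
\]
Later splits preserve the labels on $C_i$. Multiplying over $i$ therefore gives $\E\big[2^\Gamma\,\one[h_r|_B=z]\mid h_0\big]\le1$, which implies the second bound.
\end{proof}

The \emph{conditioned state} of a complete run consists of its final set $U$ and the law of $h_r$ given $E$. We can continue from it inside the original probability space, by performing further moves when $E$ occurs and doing nothing otherwise. Each further move then adds at most its own drift to the drift of the composition.

\begin{claim}
\label{cl:next}
If $j\ge1$, the conditioned state of a complete $(\ell,j)$-run has no $(\ell,j-1)$-split.
\end{claim}

\begin{proof}
Suppose that it has one, of gain $g\ge n^\ell$, and put $a'=a_{\ell,j-1}\ge a$. Perform the run, followed by this split if $E$ occurs. The drift is at most $(5a^2n^\ell+a'g)/t\le6(a')^2g/t$. Let $G$ be the event that $E$ occurs and the split succeeds, so that $\Pr[G]\ge1/(2aa')$. Since $a_{\ell,j}=(a')^{2d+3}$, Claim~\ref{cl:criterion} applies with the block of this split. It gives an $(\ell,j)$-split of the starting state of the run, which is a contradiction.
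\end{proof}

\paragraph{Stages.}
By Claim~\ref{cl:start}, we can start an $(R,d)$-run at the initial state. We continue by the following rules.
\begin{itemize}
\item If an $(\ell,j)$-run is interrupted, start an $(\ell-1,j)$-run at its last state.
\item If an $(\ell,j)$-run is complete, say that it \emph{finishes stage $j$}. If $j\ge1$, start an $(\ell,j-1)$-run at its conditioned state, as Claim~\ref{cl:next} permits. If $j=0$, stop.
\end{itemize}

\begin{claim}
\label{cl:finish}
No run with $\ell=1$ is interrupted. Hence the construction finishes all the stages $d,d-1,\dots,0$, using at most $D$ runs.
\end{claim}

\begin{proof}
Each new run lowers $\ell$ or $j$, so at any moment at most $D$ runs have been started. By Claim~\ref{cl:run} and \eqref{eq:large}, the current state has
\[
|U|\le D\cdot5An\,b_d\le u/2\le u-18t .
\]
Each run adds at most $5A^2n^R/t=5A^2/n$ to the error. Each of the at most $d+1$ conditionings multiplies the error by at most $2A$. By \eqref{eq:large}, the error is therefore at most $1/100$. Lemma~\ref{lem:basic} now provides a $(0,j)$-split of the current state.
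\end{proof}

\subsection{Putting Things Together}
\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that stage $j$ is finished by an $(\ell_j,j)$-run. Let $B_j$ be the union of the blocks of that run, and let $E_j$ be its event from Claim~\ref{cl:event}. Then $\ell_d\ge\dots\ge\ell_0\ge1$. The set $B=B_0\cup\dots\cup B_d$ has at most $u$ points. Assign keys to the patterns on $B$ by Lemma~\ref{lem:keys}.

Follow a random concept through the whole construction, halting if some $E_j$ fails, and let $h'$ be the result. Say that $h'$ \emph{spares} $j$ if
\[
K(h'|_B)\subseteq\bigcup_{i\ne j}B_i .
\]
A key has at most $d$ points and there are $d+1$ stages, so $h'$ always spares some $j$. Fix a $j$ that is spared with probability at least $1/(d+1)$, conditionally on $E_d\cap\dots\cap E_0$. Write $\ell=\ell_j$ and $a=a_{\ell-1,j}$.

Consider the starting state of the run that finishes stage $j$. By the definition of a run, it has no $(\ell,j)$-split. The rest of the construction is a move $h\mapsto h'$ from this state. We show that this move satisfies Claim~\ref{cl:criterion} with gain $n^\ell$, with block $B'=\bigcup_{i<j}B_i$, and with the event
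\[
G=E_j\cap\dots\cap E_0\cap\{h'\text{ spares }j\}.
\]

\emph{Size of the block.} If $j=0$, then $B'$ is empty. Otherwise $|B'|\le d\cdot5An\,b_{j-1}\le b_j$.

\emph{Drift.} Every run in this move is an $(\ell',i)$-run with $\ell'\le\ell$ and $i\le j$, so $a_{\ell'-1,i}\le a$. By Claim~\ref{cl:run}, the drift is at most $5Da^2n^\ell/t\le a^3n^\ell/t\le a_{\ell,j}\,n^\ell/t$.

\emph{Probability of $G$.} Each $E_i$ with $i\le j$ has probability at least $1/(2a)$ given the events before it. Since $a\ge 2d+2$,
\[
\Pr[G]\ge\frac{1}{(d+1)(2a)^{d+1}}\ge\frac{2}{a^{2d+3}}\ge\frac{2}{a_{\ell,j}} .
\]

\emph{Gain.} Fix $h$ and a pattern $y$ on $B'$. For $i>j$, the set $B_i$ is already part of $U$, so $h'$ agrees with $h$ on it. If $h'|_{B'}=y$, the labels of $h'$ are therefore known on all of $\bigcup_{i\ne j}B_i$. On the event $G$, this union contains the key of $h'|_B$. There are at most $(u+1)^d$ choices for the key, and each of them determines $h'|_B$. So only $(u+1)^d$ patterns on $B_j$ are possible. The labels on $B_j$ do not change after stage $j$, and Claim~\ref{cl:event} gives
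\[
\Pr\big[G\text{ and }h'|_{B'}=y\mid h\big]\le(u+1)^d\,2^{-2n^\ell}\le2^{-n^\ell}.
\]

Claim~\ref{cl:criterion} now yields an $(\ell,j)$-split of a state that has none. So \eqref{eq:assume} is false, and every realizable sample has a sufficient set of size at most $u=18n^{R+2d+3}$.

Take $n=\max\{n_0,\lceil(\log c)^{1/(R-1)}\rceil\}$. Then
\[
u=O_{d,R}\Big((\log c)^{1+\frac{2d+4}{R-1}}\Big).
\]
Choose $R\ge1+(2d+4)/\varepsilon$ and apply Lemma~\ref{lem:pool}.
\end{proof}

\section{Upper Bound for Natarajan Dimension One}
\label{sec:one}

Here we start from a few examples whose version space is minimal. This device is familiar from bounds on the teaching dimension \cite{HWLW17}. We then read the missing labels off the concepts that these examples \emph{exclude}.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
For a set $Q$ of examples from a realizable sample $S$, let $V(Q)$ be the set of concepts in $\cH$ that are consistent with $Q$. Among the sets of at most $t$ examples, choose $T$ so that $V=V(T)$ is minimal under inclusion. Call a point \emph{disputed} if the concepts in $V$ do not all agree on it. At an undisputed point the reconstructor outputs the common label, which is correct on $S$.

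For each $(x_0,y_0)\in T$ and each label $i\ne y_0$, let $W_{x_0,i}=\{h\in\cH:h(x_0)=i\}$. At any disputed point $x$, at most one label is taken both by a member of $V$ and by a member of $W_{x_0,i}$. Indeed, two such labels would make $\{x_0,x\}$ N-shattered. Define an \emph{expert} that predicts this shared label if it exists, and abstains otherwise. There are at most $t(c-1)$ experts, and $T$ determines all of them.

Let $Q$ be a nonempty set of at most $t$ examples of $S$ at disputed points. Then $V(Q)\ne V$, so by minimality there is an $h\in V(Q)\setminus V$. This $h$ lies in some $W_{x_0,i}$. At each point of $Q$, the true label is taken both by $h$ and by a concept realizing $S$, which lies in $V$. So the expert for $W_{x_0,i}$ is correct on all of $Q$.

The compressor now runs the halving algorithm. Start with $Q=\emptyset$, and call an expert \emph{alive} if it is correct on all of $Q$. While $S$ has an example at a disputed point on which at most half of the alive experts are correct, add that example to $Q$. After $t$ additions no expert would be alive, since $2^t>t(c-1)$. This would contradict the preceding paragraph, so the process stops earlier.

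The compressor sends $T$, $Q$ and the number $|T|$. At a disputed point, the reconstructor outputs the label predicted by more than half of the alive experts, or an arbitrary label if there is none. By the stopping rule, this is correct on $S$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with Bounds for Binary Classes}

Theorem~\ref{thm:main} rests on a gap between two quantities. A pattern may carry about $\log c$ bits, and yet $d$ of its coordinates identify it. The reduction through the graph dimension records only whether each label is right, and so loses this gap. Our proof uses the \emph{values} of the wrong labels, which is how a small block can carry the information of a large one. For binary classes there is no such gap. Moreover, our constant $C$ grows very quickly with $d$, so the theorem does not improve the quadratic bound when $c=2$.

\subsection{The Remaining Gap}

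At Natarajan dimension one, Theorem~\ref{thm:one} and \cite{Pab26} place the worst-case compression size between $\Omega(\sqrt{\log c})$ and $O(\log c)$. For larger constant Natarajan dimension, Theorem~\ref{thm:main} applies only if the DS dimension is also bounded. This is a real restriction, since the DS dimension can grow with $c$ while the Natarajan dimension stays fixed \cite{BCD22}.

\begin{openproblem}
Does every class of bounded DS dimension, on an arbitrary domain, have a sample compression scheme of size $o(\log c)$? Does the bound $(\log c)^{1+o(1)}$ hold for every fixed Natarajan dimension?
\end{openproblem}

\appendix

\section{Proof of Lemma~\ref{lem:keys}}
\label{app:keys}

A \emph{monomial} is a function $z\mapsto\one[z|_K=w]$, where $K\subseteq B$ has size at most $d$ and $w\in\cY^K$. We claim that for every $F\subseteq\cH|_B$, the monomials span all real functions on $F$.

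We use induction on $|B|$, and for fixed $B$ on $|F|$. The claim is clear if $|B|\le d$ or if $F$ is empty. Otherwise $B$ is not DS-shattered, so there are $f\in F$ and $x\in B$ such that no other member of $F$ agrees with $f$ on $B\setminus\{x\}$. On $F$, the indicator of $f$ is then a function of the restriction to $B\setminus\{x\}$. It lies in the span by induction on $|B|$. By induction on $|F|$, every function on $F$ agrees on $F\setminus\{f\}$ with a combination of monomials. Adding a multiple of the indicator of $f$ proves the claim.

Consequently, the matrix with rows indexed by $\cH|_B$ and columns indexed by the pairs $(K,w)$, whose entries are the values of the monomials, has full row rank. Choose a nonsingular square submatrix that uses all the rows, and a nonzero term in the expansion of its determinant. This term assigns distinct pairs $(K,w)$ to the patterns $z$, with $z|_K=w$ in each case. These are the required keys. The number of pairs is $\sum_{i\le d}\binom{|B|}{i}c^i\le(c|B|+1)^d$. \qed

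\section{Proof of Lemma~\ref{lem:pool}}
\label{app:pool}

Let $U$ be sufficient for $S$, with distribution $q$. The compressor maintains a list of examples from $S$, initially empty and with repetitions allowed. The weight of $h\in\Pool(U)$ is $2^i$, where $i$ is the number of entries of the list on which $h$ is correct. While $S$ has an example whose true label receives at most half of the total weight, the compressor appends it.

After $m$ steps, the total weight is at most $|\Pool(U)|(3/2)^m$. A concept drawn from $q$ is correct on at least $3m/4$ entries in expectation, so some concept has weight at least $2^{3m/4}$. By Lemma~\ref{lem:keys},
\[
m\le\frac{\log|\Pool(U)|}{3/4-\log(3/2)}\le7d\log(cu+1).
\]

The compressor sends the examples at the points of $U$, followed by the list, with $|U|$ as side information. The reconstructor recovers the pool and the weights, and outputs at each point a label of largest total weight. By the stopping rule, this is the true label at every point of $S$. \qed

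\end{document}
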